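# The Power of Doubling: Approximating Response Times under Bounded Utilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well worst-case response times in preemptive fixed-priority uniprocessor scheduling can be approximated when the utilization is bounded away from 1. The tasks have constrained deadlines, arbitrary periods, and release jitter. Without a utilization bound, every constant ratio is known to be NP-hard. With one, the exact value is still NP-hard to compute.

We show that the classical fixed point iteration becomes a fast 2-approximation if it is stopped as soon as twice the current iterate satisfies the response time inequality. For $n$ tasks it runs in time $O(n(1-U)^{-2.41}\log p_{\max})$, where $U<1$ is the utilization of the higher-priority tasks and $p_{\max}$ is the largest period.

We also find the exact threshold. Suppose that $U\le\mu$ and that every jitter is at most $\theta$ times its period, for constants $\mu\in(0,1)$ and $\theta\in[0,1]$. Then the ratio $\min\{2,e^{\mu/(1-\theta)}\}$, read as 2 for $\theta=1$, is achievable in polynomial time, and every smaller constant ratio is NP-hard.

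## 1 Introduction

We study the approximation of worst-case response times of sporadic tasks with release jitter, scheduled preemptively with fixed priorities on one processor.

#### Model

We use the model and notation of Deppert and Jansen [7]. A task system consists of $n\ge2$ tasks $\tau_i=(c_i,d_i,p_i,\eta_i)$, listed by decreasing priority. The four integers are the execution time, the relative deadline, the period, and the release jitter. They satisfy $1\le c_i\le d_i\le p_i$ and $0\le\eta_i\le d_i-c_i$. A deadline is *implicit* if $d_i=p_i$, and the priorities are *rate monotonic* if $p_1\le\dots\le p_n$.

The task under analysis is $\tau_n$. The *utilization* is $U=\sum_{i<n}c_i/p_i$, and we always assume $U<1$. The *total utilization* is $U+c_n/p_n$.

#### Response Time Analysis

For real $t\ge0$ let

$$x_i(t)=\Big\lceil\frac{t+\eta_i}{p_i}\Big\rceil\qquad\text{and}\qquad\Phi(t)=c_n+\sum_{i<n}c_i\,x_i(t).$$

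Following [1, 7], the *worst-case response time* of $\tau_n$ is defined as

$$r_n=\min\{t\in\mathbb Z_{\ge0}\mid\Phi(t)\le t\},$$

and $\tau_n$ is schedulable if and only if $r_n\le d_n-\eta_n$. The classical way to compute $r_n$ is to iterate $\Phi$ until a fixed point is reached [13, 1]. A *$\rho$-approximation* is an algorithm that returns a number $R$ with $r_n\le R\le\rho r_n$. The comparison is made at the original processor speed.

Deppert and Jansen compute $r_n$ in polynomial time for harmonic periods. For arbitrary periods they enclose $r_n$ in an interval of length $\sum_{i<n}c_i/(1-U)$, and they observe that a smaller utilization speeds up their exact algorithms, which remain pseudo-polynomial. This suggests the question of the present paper:

> *How accurately can $r_n$ be determined in polynomial time, as a function of the utilization and the amount of jitter?*

The upper end of their interval is a $2/(1-U)$-approximation, and no constant ratio is possible for unrestricted $U<1$ unless P = NP [9]. One would therefore expect the best ratio to grow without bound as the utilization bound approaches 1. We show that it never exceeds 2.

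#### Related Work

Eisenbrand and Rothvoß [9] proved the inapproximability just mentioned, already for jitter-free systems. Ekberg and Yi [11] showed that computing $r_n$ exactly is NP-hard under every positive utilization bound. That statement leaves room for an approximation scheme. For harmonic periods, polynomial exact algorithms are due to Bonifaci et al. [5] without jitter and to Deppert and Jansen [7] with jitter.

Many efficiently computable upper bounds on $r_n$ are known, for example [3, 4, 6]. Fisher and Baruah [12] gave an approximation scheme for schedulability whose error is measured in processor speed. Nguyen, Richard, and Bini [15] derived response time bounds with a guarantee of the same kind, and showed that these bounds have no constant ratio with respect to $r_n$. A speed guarantee does not give a ratio independent of $U$: an arbitrarily small slowdown can multiply $r_n$ by $\Omega(1/(1-U))$ (Appendix A). We know of no earlier polynomial algorithm for bounded utilization whose ratio is independent of the bound.

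For rate monotonic priorities, implicit deadlines, and no jitter, a total utilization of at most $\ln2$ guarantees schedulability [14]. Ekberg [10] proved that testing schedulability is NP-hard under every larger bound. Deppert and Jansen asked where such borders lie in the presence of jitter. Recently, Deppert et al. [8] showed that $(1-\theta)\ln2$ is the tight sufficient bound if $\eta_i\le\theta p_i$ for all $i$. They also showed that unrestricted jitter makes the test NP-hard under every positive utilization bound. These results concern the comparison of response times with deadlines, whereas ours concern their values.

#### Our Contribution

- **(a) A doubling test.** We add a stopping rule to the classical iteration. The result is a 2-approximation for arbitrary periods and jitters, with running time polynomial in the input size and $1/(1-U)$ (Sections 2.2, 3.1, and 3.2).
- **(b) Small utilization.** For utilization bounds $\mu<(1-\theta)\ln2$ and jitters $\eta_i\le\theta p_i$, a second stopping rule gives the ratio $e^{\mu/(1-\theta)}$ (Section 3.3).
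- **(c) Hardness.** Unless P = NP, the better of these ratios is optimal for all constant bounds on utilization and jitter (Section 4).

| Periods | Utilization | Jitter | Best constant ratio in polynomial time |
|---|---|---|---|
| harmonic | $U<1$ | arbitrary | 1 [7] |
| arbitrary | $U\le\mu$, where $\mu\le\ln2$ | none | $e^\mu$ (this paper) |
| arbitrary | $U\le\mu$, where $\mu\ge\ln2$ | none | 2 (this paper) |
| arbitrary | $U\le\mu$ | arbitrary | 2 (this paper) |
| arbitrary | $U<1$ | none | none exists [9] |

*Table 1. Approximability of $r_n$, assuming P ≠ NP. Here $\mu\in(0,1)$ is a constant.*

#### The Approximation Threshold

Our main algorithmic result is the following.

**Theorem 1.** *For systems with arbitrary periods, release jitters, and utilization $U<1$, an integer $t$ with $t\le r_n\le2t$ can be computed in time $O(n(1-U)^{-2.41}\log p_{\max})$.*

The ratio 2 is thus available in polynomial time even for $U\le1-n^{-O(1)}$. The algorithm does not need to know $U$.

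The idea is as follows. The iteration is slow when it passes many points $t$ at which $\Phi(t)$ barely exceeds $t$. Between two such points, the arriving work must nearly fill the elapsed time. If a task with a long period supplies this work, then the rounding in its term of $\Phi$ is large, and doubling $t$ saves a whole job. If the saving is large enough, then $2t$ satisfies the response time inequality and we stop. Otherwise the work comes from tasks with short periods. In that case, each doubling of the number of slow points uses up a constant fraction of the remaining processor capacity, measured in an averaged sense. This can happen only $O(1+\log\frac1{1-U})$ times.

For $\mu\in(0,1)$ and $\theta\in[0,1]$, let $\mathcal C(\mu,\theta)$ be the class of systems with $U\le\mu$ and $\eta_i\le\theta p_i$ for all $i$. Put

$$\rho^*(\mu,\theta)=\min\{2,\;e^{\mu/(1-\theta)}\}\quad\text{for }\theta<1,\qquad\rho^*(\mu,1)=2.$$

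**Theorem 2.** *Fix $\mu\in(0,1)$ and $\theta\in[0,1]$. On $\mathcal C(\mu,\theta)$ there is a polynomial-time $\rho^*(\mu,\theta)$-approximation. Unless P = NP, no smaller constant ratio is achievable in polynomial time.*

In terms of utilization borders, a ratio $\rho\in(1,2)$ is polynomial for $\mu\le(1-\theta)\ln\rho$ and NP-hard for larger $\mu$. For $\rho\ge2$ there is no border below 1.

#### Notation

We write $C=\sum_{i\le n}c_i$ and $p_{\max}=\max_{i\le n}p_i$. The symbol $\log$ denotes the binary logarithm. Running times count arithmetic operations, including rounding. All numbers that occur have polynomial encoding length.

## 2 Preliminaries

We collect some standard facts about the iteration and then introduce the doubling test.

### 2.1 Response Time Bounds

Call a real number $t>0$ *feasible* if $\Phi(t)\le t$. The function $\Phi$ is nondecreasing and takes positive integer values. So if $t$ is feasible, then the integer $\Phi(t)$ is feasible as well, and $r_n\le\Phi(t)\le t$. Hence $r_n$ is the least feasible real number, and $\Phi(r_n)=r_n$. We call

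$$\delta(t)=\Phi(t)-t$$

the *step* at $t$. The following coarse version of the bounds in [7] suffices for us.

**Observation 3.** *We have $C\le r_n\le2C/(1-U)$. Moreover, $\delta(t)\le2C\le4p_{\max}$ for all $t>0$.*

*Proof.* For $t>0$ we have $1\le x_i(t)\le t/p_i+2$, and therefore $C\le\Phi(t)\le Ut+2C$. This gives $r_n=\Phi(r_n)\ge C$, the feasibility of $2C/(1-U)$, and $\delta(t)\le2C$. Finally, $C\le Up_{\max}+c_n\le2p_{\max}$. ∎

The *iterates* are the integers $t_0=C$ and $t_{j+1}=\Phi(t_j)$. By monotonicity, all of them are at most $r_n$. They increase strictly until they reach $r_n$.

### 2.2 A Doubling Technique

For $i<n$ let

$$\varphi_i(t)=x_i(t)-\frac{t+\eta_i}{p_i}\in[0,1)$$

be the rounding error of task $\tau_i$. We call the task *fresh* at $t$ if $\varphi_i(t)\ge\frac12$. This means that the last job counted in $x_i(t)$ arrived at most half a period before $t$. Let $F(t)$ be the sum of the $c_i$ over all tasks that are fresh at $t$.

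We call $t>0$ *early* if $2t$ is not feasible.

**Lemma 4.** *If $t$ is early, then $F(t)<2\delta(t)$. In particular, $\delta(t)>0$.*

*Proof.* Since $\eta_i\ge0$,

$$\frac{2t+\eta_i}{p_i}\le2\cdot\frac{t+\eta_i}{p_i}=2x_i(t)-2\varphi_i(t).$$

Rounding up gives

$$x_i(2t)\le2x_i(t)\quad\text{for all }i<n,\tag{1}$$

and it gives $x_i(2t)\le2x_i(t)-1$ for the fresh tasks. Consequently $\Phi(2t)\le2\Phi(t)-F(t)$. If $t$ is early, then $2t<\Phi(2t)$, and the claim follows. ∎

## 3 Response Time Approximation

We first bound the number of early iterates, which yields Theorem 1. Afterwards we improve the ratio for small utilization.

### 3.1 Counting Early Iterates

As in the dual formulation of [7], we look backwards from a point in time. For a distance $\Delta\ge0$ we single out the tasks whose period is at most $2\Delta$, and we define

$$v(\Delta)=1-\sum_{i<n:\;p_i\le2\Delta}\frac{c_i}{p_i},\qquad h(\Delta)=\frac12\sum_{i<n:\;p_i\le2\Delta}c_i.$$

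Note that $v(\Delta)\ge1-U$. The point of the next lemma is that the tasks with longer periods contribute to neither $v(\Delta)$ nor $h(\Delta)$.

**Lemma 5.** *Let $t$ be early, let $0<t'<t$, and put $\Delta=t-t'$. Then*

$$\Delta\,v(\Delta)<h(\Delta)+\delta(t)+\delta(t').$$

*Proof.* Let $\kappa_i=1$ if $\tau_i$ is fresh at $t$, and $\kappa_i=0$ otherwise. In both cases $\varphi_i(t)-\kappa_i<\frac12$. Together with $\varphi_i(t')\ge0$ this gives

$$x_i(t)-x_i(t')-\kappa_i=\frac{\Delta}{p_i}+\varphi_i(t)-\kappa_i-\varphi_i(t')<\frac{\Delta}{p_i}+\frac12.$$

The left-hand side is an integer, so it is at most 0 whenever $p_i>2\Delta$. We multiply by $c_i$ and sum over $i<n$ to obtain

$$\Phi(t)-\Phi(t')-F(t)\le\sum_{i<n:\;p_i\le2\Delta}c_i\Big(\frac{\Delta}{p_i}+\frac12\Big)=\Delta-\Delta\,v(\Delta)+h(\Delta).$$

Since $\Phi(t)-\Phi(t')=\Delta+\delta(t)-\delta(t')$, this rearranges to

$$\Delta\,v(\Delta)\le h(\Delta)+F(t)-\delta(t)+\delta(t').$$

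Lemma 4 gives $F(t)-\delta(t)<\delta(t)$, which completes the proof. ∎

Lemma 5 restricts the distances between early iterates with small steps. We now show that only few points can have all their pairwise distances restricted in this way.

**Lemma 6.** *For every $\sigma>0$, at most $19(1-U)^{-2.41}$ early iterates $t$ satisfy $\sigma\le\delta(t)<2\sigma$.*

*Proof.* Let $y_0<y_1<\dots<y_N$ be these iterates. We may assume $N\ge1$. For $\Delta\ge0$ define

$$g(\Delta)=4\sigma+\Delta-\sum_{i<n}\frac{c_i}{p_i}\max\Big\{0,\;\Delta-\frac{p_i}2\Big\}=4\sigma+\Delta\,v(\Delta)+h(\Delta).$$

The first expression shows that $g$ is concave, that its right derivative is $v$, and that $g(0)>0$. Hence

$$f(\Delta)=g(\Delta)/\Delta$$

is nonincreasing for $\Delta>0$. The first expression also shows that $f(\sigma)\le5$.

Let $\Delta$ be the distance between any two of the points $y_j$. Lemma 5 gives

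$$\Delta\,v(\Delta)<h(\Delta)+4\sigma=g(\Delta)-\Delta\,v(\Delta),$$

that is, $v(\Delta)<f(\Delta)/2$. This has two consequences. First,

$$f(\Delta)>2(1-U).\tag{2}$$

Second, by concavity,

$$f(2\Delta)\le\frac{g(\Delta)+\Delta\,v(\Delta)}{2\Delta}=\frac{f(\Delta)+v(\Delta)}2<\frac34f(\Delta).\tag{3}$$

Put $K=\lfloor\log N\rfloor$. For $k=0,\dots,K$ consider the distance

$$\Delta_k=\min\{y_{j+2^k}-y_j\mid0\le j\le N-2^k\}.$$

The iterate that follows $y_j$ is $y_j+\delta(y_j)\ge y_j+\sigma$, so $\Delta_0\ge\sigma$. A block of $2^{k+1}$ consecutive gaps splits into two blocks of $2^k$ gaps, so $\Delta_{k+1}\ge2\Delta_k$ for $k<K$. By (3) and the monotonicity of $f$,

$$f(\Delta_0)\le5\qquad\text{and}\qquad f(\Delta_{k+1})\le f(2\Delta_k)<\tfrac34f(\Delta_k).$$

Applying (2) to $\Delta_K$ now yields $2(1-U)<5\,(3/4)^K$. Since $1/\log(4/3)<2.41$, we conclude that

$$N+1\le2^{K+1}\le2\Big(\frac5{2(1-U)}\Big)^{2.41}\le19\,(1-U)^{-2.41}.\qquad∎$$

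### 3.2 Arbitrary Utilization

The algorithm runs the classical iteration until it meets an iterate that is not early.

> **Algorithm 1** (Doubling)
>
> 1. $t\gets\sum_{i\le n}c_i$
> 2. **while** $\Phi(2t)>2t$ **do** $t\gets\Phi(t)$
> 3. **return** $t$

*Proof of Theorem 1.* The returned value $t$ is an iterate, so $t\le r_n$. The number $2t$ is feasible, so $r_n\le2t$.

Each execution of the loop body starts at an early iterate. By Lemma 4 and Observation 3, the step at this iterate is an integer in $[1,4p_{\max}]$. In particular, no iterate is visited twice. The range of possible steps is covered by at most $\log(8p_{\max})$ intervals $[\sigma,2\sigma)$ with $\sigma=1,2,4,\dots$. By Lemma 6, the loop body is executed at most

$$19\,(1-U)^{-2.41}\log(8p_{\max})$$

times. Each execution takes $O(n)$ operations. ∎

Every positive $t<r_n/2$ is early. The same count therefore gives a convergence guarantee for the unmodified iteration.

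**Corollary 7.** *For all $j\ge19(1-U)^{-2.41}\log(8p_{\max})$ we have $t_j\ge r_n/2$.*

Unless P = NP, no constant-ratio algorithm can have a running time that is polynomial in the input size and $\log\frac1{1-U}$. Indeed, $1-U\ge1/\prod_{i<n}p_i$, so such an algorithm would be polynomial on all instances, contrary to [9]. Appendix A shows that Algorithm 1 itself can need $\Omega(1/(1-U))$ rounds.

### 3.3 Small Utilization

Define

$$H=\prod_{i<n}\Big(1+\frac{c_i}{p_i-\eta_i}\Big).$$

The next lemma adapts the argument behind the Liu–Layland bound [14] and its hyperbolic form [2]. We apply it at an iterate instead of a deadline. The shortened periods $p_i-\eta_i$ appear as in [8].

**Lemma 8.** *If $t>0$ and $H\,\Phi(t)\le2t$, then $r_n\le H\,\Phi(t)$.*

*Proof.* For $i<n$ write $x_i=x_i(t)\ge1$ and $a_i=x_ip_i-\eta_i$. Note that $a_i\ge x_i(p_i-\eta_i)$. For $s\le a_i$ we have $x_i(s)\le x_i$. For $s\le2t$ we have $x_i(s)\le2x_i$ by (1). Hence

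$$\Phi(s)\le\Phi(t)+\sum_{i<n:\;a_i<s}c_ix_i\qquad\text{for }0<s\le2t.\tag{4}$$

The order of the first $n-1$ tasks does not affect $\Phi$, so we may assume $a_1\le\dots\le a_{n-1}$. Put $a_n=\infty$, and let $b_j=\Phi(t)+\sum_{i\le j}c_ix_i$ for $0\le j<n$. Let $k$ be the least index with $b_k\le a_{k+1}$. For $1\le j\le k$ we have $b_{j-1}>a_j$, and therefore

$$\frac{b_j}{b_{j-1}}\le1+\frac{c_jx_j}{a_j}\le1+\frac{c_j}{p_j-\eta_j}.$$

Multiplying these inequalities gives $b_k\le H\,\Phi(t)\le2t$. We may thus use (4) with $s=b_k$. Only indices $i\le k$ contribute to the sum, so $\Phi(b_k)\le b_k$. Hence $r_n\le b_k\le H\,\Phi(t)$. ∎

**Theorem 9.** *Fix $\mu>0$ and $\theta\in[0,1)$ with $\nu=\mu/(1-\theta)\le\ln2$. On $\mathcal C(\mu,\theta)$ there is an $e^\nu$-approximation with running time $O(n^2)$.*

*Proof.* We have $\sum_{i<n}c_i/(p_i-\eta_i)\le\nu$. We append a factor 1 to the product $H$ and apply the inequality of arithmetic and geometric means. With $\ln(1+z)\le z-z^2/4$ for $z\in[0,1]$, this gives

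$$H\le\Big(1+\frac\nu n\Big)^n\le\exp\Big(\nu-\frac{\nu^2}{4n}\Big).$$

Fix an integer $q\ge4/\nu^2$. We run the iteration up to the first iterate $t$ with $\Phi(t)\le(1+\frac1{qn})t$, and we return $R=H\,\Phi(t)$. Then $R\le e^\nu t\le2t$. Lemma 8 and $t\le r_n$ yield $r_n\le R\le e^\nu r_n$.

Since $U\le\ln2$, Observation 3 shows that all iterates lie in $[C,7C]$. Every round before the last multiplies the iterate by more than $1+\frac1{qn}$. So there are $O(qn)=O(n)$ rounds, each of cost $O(n)$. ∎

## 4 Hardness of Approximation

We use the following result of Ekberg and Yi, in the formulation of [10, Theorem II.3] (see also [8, Theorem 17]).

**Theorem 10** ([11]). *For every constant $u>0$, it is NP-hard to decide the schedulability of a jitter-free system with rate monotonic priorities and total utilization at most $u$, in which all tasks except the last have implicit deadlines and the last has a constrained deadline.*

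If $u\le\ln2$, then the first $n-1$ tasks of such a system are schedulable by [14]. It is therefore NP-hard to decide whether $r_n\le d_n$.

To create a gap, we move part of the execution time of $\tau_n$ into a staircase of new tasks. Their second jobs are released back to back, starting at time $d_n$. If $\tau_n$ has not finished by then, it has to wait for all of them. The staircase is a truncated version of the extremal task set of Liu and Layland [14], stretched by jitter as in [8]. The closest earlier reduction is that of Ekberg [10], who used Theorem 10 to prove that schedulability testing is hard above $\ln2$.

**Theorem 11.** *Fix $\mu\in(0,1)$, $\theta\in[0,1]$, and $1\le\rho<\rho^*(\mu,\theta)$. A polynomial-time $\rho$-approximation on $\mathcal C(\mu,\theta)$ implies P = NP. This holds even if the input is restricted to schedulable systems with implicit deadlines, rate monotonic priorities, and total utilization at most $\mu$.*

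*Proof.* **Constants.** Choose a rational $L$ with $\rho<L<\rho^*(\mu,\theta)$. Then $1<L<2$ and $(1-\theta)\ln L<\mu$. Choose a rational $\theta'\in[0,\theta]$ with $\theta'<1$ and $(1-\theta')\ln L<\mu$, and write $1/(1-\theta')=A/B$ with positive integers $A$ and $B$.

Write $L=1+m/M$ with positive integers $m$ and $M$. If both are multiplied by a growing common factor, then $\sum_{j=0}^{m-1}1/(M+j)$ tends to $\ln L$. We can therefore assume that

$$S=(1-\theta')\sum_{j=0}^{m-1}\frac1{M+j}<\mu.$$

Finally, choose a rational $u>0$ with $S+2u\le\mu$ and $L+2u\le2$. In particular, $u<\frac12<\ln2$.

**Preparation.** Take an instance of Theorem 10 for this $u$, and multiply all its parameters by $MB$. This does not change whether $r_n\le d_n$. Let $T=d_n$ and $w=T/M$, so that $B$ divides $w$. Put

$$I=\{i<n\mid p_i<T\},\qquad\gamma=c_n+\sum_{i<n,\;i\notin I}c_i,\qquad\Psi(t)=\sum_{i\in I}c_i\Big\lceil\frac t{p_i}\Big\rceil.$$

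Then $\Phi(t)=\gamma+\Psi(t)$ for $0<t\le T$. For $i\in I$ we have $\lceil T/p_i\rceil\le2T/p_i$, so $\Psi(T)\le2uT$. If $\gamma\le(1-2u)T$, then $T$ is feasible and the instance is decided. Hence we may assume

$$\gamma>(1-2u)T\ge(L-1)T=mw.$$

**Construction.** The new system has implicit deadlines and consists of the following tasks, in order of priority.

1. The tasks $\tau_i$ with $i\in I$.
2. For $j=0,\dots,m-1$, a *staircase task*. With $a_j=T+jw$, it has execution time $w$, period $a_jA/B$, and jitter $a_jA/B-a_j$.
3. A last task with execution time $\gamma-mw\ge1$, no jitter, and period $P$.

Here $P$ is the least integer that exceeds all other periods, $\gamma/u$, and $2C/(1-\mu)$. The sum $C$ of the execution times is the same in both systems.

All parameters are integers of polynomial length, and the priorities are rate monotonic. The jitter of a staircase task is $\theta'$ times its period. It is admissible because $a_j\ge w$. The three groups have utilizations at most $u$, $S$, and $u$, respectively. The total utilization is thus at most $\mu$, and the new system lies in $\mathcal C(\mu,\theta)$.

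**Schedulability.** The tasks in $I$ are schedulable by [14]. For $0<t\le T$, each staircase task contributes exactly one job, because $t\le a_j$. Hence the demand at time $T$ in the response time inequality of any staircase task is at most

$$\Psi(T)+mw\le2uT+(L-1)T\le T.$$

The response time of the $j$-th staircase task is therefore at most $T\le a_j$, and $a_j$ is its deadline minus its jitter. The last task is schedulable by Observation 3 and the choice of $P$.

**The gap.** Let $\Phi'$ and $r'$ be the demand function and the response time of the new last task. For $0<t\le T$ we have

$$\Phi'(t)=(\gamma-mw)+mw+\Psi(t)=\Phi(t).$$

So $r_n\le T$ implies $r'\le T$.

Now suppose $r_n>T$. Then $\Phi'(t)>t$ for all $t\in(0,T]$. Let $t\in(a_j,a_j+w]$ for some $0\le j<m$. Each of the staircase tasks $0,\dots,j$ contributes at least two jobs at time $t$. Hence

$$\Phi'(t)\ge\Phi'(T)+(j+1)w>T+(j+1)w\ge t.$$

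These intervals cover $(T,LT]$, so $r'>LT$.

A $\rho$-approximation returns at most $\rho T<LT$ in the first case and more than $LT$ in the second. It therefore decides whether $r_n\le d_n$. ∎

*Proof of Theorem 2.* If $\rho^*(\mu,\theta)=2$, we return twice the value computed by Algorithm 1. For fixed $\mu$ this takes time $O(n\log p_{\max})$. Otherwise $\theta<1$ and $\mu/(1-\theta)<\ln2$, so Theorem 9 applies. The lower bound is Theorem 11. ∎

## 5 Conclusion

Under any constant utilization bound below 1, the classical iteration with a suitable stopping rule achieves the best constant ratio that is possible in polynomial time, unless P = NP. Without jitter, this ratio is $e^\mu$ up to the Liu–Layland bound and equals 2 from there on. With unrestricted jitter it equals 2 for every positive utilization bound.

Three questions remain open.

1. The exponent of $1/(1-U)$ in the worst-case number of rounds of Algorithm 1 lies between 1 and 2.41. What is its exact value?
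2. Is there a strongly polynomial 2-approximation for every fixed $\mu<1$, as Theorem 9 provides for small $\mu$?
3. What is the threshold when deadlines may exceed periods? There the response time is a difference of a finishing time and a release time, so a ratio for finishing times does not carry over directly.

## A Sensitivity of Response Times and a Lower Bound for Algorithm 1

Let $k\ge1$ and $z\ge2$ be integers, and put $X=kz$. Consider three jitter-free tasks with

$$c_1=X-1,\quad p_1=2X,\qquad c_2=X,\quad p_2=2X+z,\qquad c_3=1,$$

and a sufficiently large period $p_3$. Here $C=2X$ and $\Phi(2X)=2X$, so $r_3=2X$.

Now raise $c_1$ by one, to $X$. Then $1-U=1/(4k+2)$. With $x_i=x_i(r_3)$ we have

$$r_3=1+X(x_1+x_2),\qquad r_3\le2Xx_1,\qquad r_3\le(2X+z)x_2.$$

The first inequality gives $x_1\ge x_2+1$. The second then gives $zx_2>X$, that is, $x_2>k$. Hence $r_3>2kX$.

For fixed $k$ and growing $z$, the relative change of $c_1$ tends to 0, while the response time grows by a factor of more than $k$. Since $r_3$ is monotone in the execution times, an arbitrarily small slowdown of the processor can multiply it by $\Omega(1/(1-U))$.

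In the modified system we have $C\le3X$, so Observation 3 gives $t_j\le3X(2j+1)$. Algorithm 1 can stop only at an iterate $t_j\ge r_3/2>kX$. It therefore needs more than $(k-3)/6$ rounds, which is $\Omega(1/(1-U))$.
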